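# A short proof of the PAC-Bayesian inequalities for symmetric sequences and martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the four PAC-Bayesian inequalities of Wang, Shen, Miao, Chen and Xu, with their original constants, from one product of mean one and one application of Markov's inequality. The same product serves for conditionally symmetric random variables and for locally square integrable martingales.

**MSC:** 60G42; 60E15

**Keywords:** PAC-Bayesian inequality; conditional symmetry; martingale; self-normalization

## 1 Introduction

This paper gives a short, self-contained proof of the main results of Wang *et al.* [1]. A PAC-Bayesian inequality controls all averages of a family of random variables at once, at a price measured by the relative entropy from a prior. Such bounds originate in learning theory (Shawe-Taylor and Williamson [2]; McAllester [3]).

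Seldin *et al.* [4] treated martingales with bounded increments. Wang *et al.* [1] removed the boundedness and also treated conditionally symmetric variables without moments. Their proofs rest on two exponential supermartingales: that of de la Peña [5] for symmetric variables, and that of Delyon [6] for martingales. Howard *et al.* [7, Lemma 3] placed these two, as separate cases, in a common framework. Kuzborskij and Szepesvári [8] obtained PAC-Bayesian bounds from an abstract exponential moment condition. Haddouche and Guedj [9] and Chugg *et al.* [10] used Ville's inequality, which removes the term $2\ln(n+1)$ below when the prior does not depend on $n$. These general arguments take the exponential estimate as an input, to be verified for each class of sequences.

Our simplification is that one verification is enough. We bound the exponential by a product of ratios of quadratics. For a martingale, each denominator is the conditional mean of its numerator. For a symmetric sequence, the same ratio is $1$ plus a bounded odd function. Thus de la Peña's lemma is not needed, either as a citation or as a step to be reproved. We then integrate over the exponential parameter and sum over time before applying Markov's inequality. This replaces four proofs by one, and it requires no maximal inequality or stopping time.

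The other ingredients are classical, and are credited in Remark 3.1. Section 2 contains the statements and Section 3 the proofs.

## 2 Main results

Let $\mathbb H$ be a measurable space and $(\mathcal F_n)_{n\ge0}$ a filtration. For each $h\in\mathbb H$, let $(X_k(h))_{k\ge1}$ be an adapted real sequence. We consider two cases.

**(S)** Given $\mathcal F_{k-1}$, the variables $X_k(h)$ and $-X_k(h)$ have the same law. No moments are assumed. We put $v_k(h)=X_k(h)^2$.

**(M)** The $X_k(h)$ are the increments of a locally square integrable martingale. Thus $v_k(h):=\mathbb E[X_k(h)^2\mid\mathcal F_{k-1}]<\infty$ and $\mathbb E[X_k(h)\mid\mathcal F_{k-1}]=0$.

The conditioning in (S) is misprinted in [1] as $\mathcal F_k$, which would force $X_k=0$. As usual, $X_k$ and $v_k$ are taken to be jointly measurable with respect to $\mathcal F_k$ and $h$. In both cases, set

$$
M_n(h)=\sum_{k=1}^nX_k(h),\qquad V_n(h)=\sum_{k=1}^n\frac{X_k(h)^2+2v_k(h)}3 .
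$$

So $V_n=\sum_{k\le n}X_k^2$ in case (S), and $V_n=\frac13[M]_n+\frac23\langle M\rangle_n$ in case (M).

Let $\mu_1,\mu_2,\dots$ be prior distributions on $\mathbb H$, with $\mu_n$ independent of $\mathcal F_n$, and let $0<\delta<1$. For a distribution $\rho$ on $\mathbb H$, write $\mathbb E_\rho$ for integration in $h$, and put

$$
K_n(\rho)=\mathrm{KL}(\rho\,\|\,\mu_n)+2\ln(n+1)+\ln\frac2\delta .
$$

An inequality whose right side is infinite is regarded as true. The following statement collects Theorems 2.2–2.5 of [1].

**Theorem 2.1** (Wang *et al.* [1]) *Assume* (S) *or* (M).

(i) *Fix $\lambda>0$. With probability greater than $1-\delta$, for all $n\ge1$ and all $\rho$,*

$$
|\mathbb E_\rho M_n|\le\frac\lambda2\,\mathbb E_\rho V_n+\frac{K_n(\rho)}\lambda. \tag{2.1}
$$

(ii) *Fix $y>0$. With probability greater than $1-\delta/2$, for all $n\ge1$ and all $\rho$,*

$$
\mathbb E_\rho\left(\ln\frac y{\sqrt{V_n+y^2}}+\frac{M_n^2}{2(V_n+y^2)}\right)\le K_n(\rho). \tag{2.2}
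$$

### 2.1 Conditionally symmetric random variables and martingales

Both parts, including their different confidence levels, come from one inequality.

**Theorem 2.2** *Assume* (S) *or* (M). *Let $\nu$ be a nonzero finite measure on $\mathbb R$, and put*

$$
Z_n(h)=\int e^{tM_n(h)-t^2V_n(h)/2}\,\nu(dt).
$$

*With probability greater than $1-\nu(\mathbb R)\delta/2$, we have $\mathbb E_\rho\ln Z_n\le K_n(\rho)$ for all $n\ge1$ and all $\rho$.*

**Remark 2.1** The proof gives (2.1) with the larger left side $\mathbb E_\rho|M_n|$. It also allows the choice between (S) and (M) to depend on $k$, so one sequence may contain increments of both kinds.

### 2.2 Data-dependent parameters

The parameters $\lambda$ and $y$ are fixed in advance, as they are in the proofs in [1]. The wording of the statements there could also be read as asserting a single event for all parameter values. That reading is false.

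**Proposition 2.3** *There are priors and a family satisfying both* (S) *and* (M) *such that, for every $\delta$, almost surely* (2.1) *fails for some $(n,\rho,\lambda)$ and* (2.2) *fails for some $(n,\rho,y)$.*

This proposition only settles the order of the quantifiers. It is not used in the proofs of the theorems.

## 3 The proofs of main results

We need one lemma, in which $h$ is fixed and omitted.

**Lemma 3.1** *Under* (S) *or* (M), *$\mathbb E\,e^{tM_n-t^2V_n/2}\le1$ for all $t\in\mathbb R$ and $n\ge1$.*

*Proof* The function $(1+x+x^2/3)e^{-x+x^2/6}$ has derivative $\frac19x^3e^{-x+x^2/6}$, so its minimum is its value $1$ at $x=0$. That is,

$$
e^{x-x^2/6}\le1+x+x^2/3. \tag{3.1}
$$

Together with $e^a\ge1+a$, this gives

$$
e^{tM_n-t^2V_n/2}=\prod_{k=1}^n\frac{e^{tX_k-t^2X_k^2/6}}{e^{t^2v_k/3}}
\le\prod_{k=1}^n\frac{1+tX_k+t^2X_k^2/3}{1+t^2v_k/3}. \tag{3.2}
$$

The $k$th factor on the right is positive and $\mathcal F_k$-measurable, and it has conditional mean $1$ given $\mathcal F_{k-1}$. Indeed, in case (M) the denominator is the conditional mean of the numerator. In case (S) the factor is $1+tX_k/(1+t^2X_k^2/3)$, which is $1$ plus a bounded odd function of $X_k$. By successive conditioning, the product has mean $1$. $\square$

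*Proof of Theorem 2.2* Put

$$
W=\sum_{n\ge1}\frac{\mathbb E_{\mu_n}Z_n}{(n+1)^2}.
$$

Since $\mu_n$ is independent of $\mathcal F_n$, Tonelli's theorem and Lemma 3.1 give

$$
\mathbb EW\le\nu(\mathbb R)\sum_{n\ge1}(n+1)^{-2}<\nu(\mathbb R).
$$

By Markov's inequality, $W\le2/\delta$ with probability greater than $1-\nu(\mathbb R)\delta/2$. On this event, take any $n$ and any $\rho$ with $\mathrm{KL}(\rho\,\|\,\mu_n)<\infty$, and let $r=d\rho/d\mu_n$. Jensen's inequality yields

$$
\mathbb E_\rho\ln Z_n-\mathrm{KL}(\rho\,\|\,\mu_n)
=\mathbb E_\rho\ln\frac{Z_n}r
\le\ln\mathbb E_\rho\frac{Z_n}r
\le\ln\mathbb E_{\mu_n}Z_n
\le\ln\frac{2(n+1)^2}\delta .
$$

The left side is well defined in $[-\infty,\infty)$, because $\ln r$ and $Z_n/r$ are $\rho$-integrable. $\square$

*Proof of Theorem 2.1* For (i), let $\nu$ consist of unit masses at $\lambda$ and $-\lambda$. Then $\nu(\mathbb R)=2$ and

$$
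\lambda|M_n|\le\frac{\lambda^2}2V_n+\ln Z_n .
$$

For (ii), let $\nu$ be the normal law $N(0,y^{-2})$. Then $\nu(\mathbb R)=1$, and completing the square gives

$$
Z_n=\frac y{\sqrt{2\pi}}\int e^{tM_n-t^2(V_n+y^2)/2}\,dt
=\frac y{\sqrt{V_n+y^2}}\exp\frac{M_n^2}{2(V_n+y^2)} .
$$

In each case the claim follows from the bound on $\mathbb E_\rho\ln Z_n$ in Theorem 2.2. $\square$

This completes the proof of all four theorems of [1].

**Remark 3.1** Inequality (3.1) is due to Delyon [6, Proposition 12]; Bercu and Touati [11, Lemma A.1] prove a generalization, also by differentiation. The conclusion of Lemma 3.1 is known from [5] in case (S) and from [6] in case (M). In case (M), our calculation is Delyon's, written as a product. The additional observation is that (3.2) also proves case (S).

Integration in $t$ is the method of mixtures of Robbins [12], applied to self-normalized sums by de la Peña *et al.* [13]. The sum $W$ takes the place of the union bound in [1, 4] and uses the same weights. The Jensen step is the usual proof of the Donsker–Varadhan change of measure inequality.

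**Remark 3.2** The exponential moment estimate that we have kept is not a detour: for i.i.d. increments it is implied by Theorem 2.1. Let $X_k(h)$, $1\le h\le N$, be i.i.d., with uniform priors, and put $m=\mathbb E\,e^{M_1-V_1/2}$. Taking $\lambda=1$ and $\rho\propto e^{M_n-V_n/2}$ in (2.1) gives

$$
\frac1N\sum_{h=1}^Ne^{M_n(h)-V_n(h)/2}\le\frac{2(n+1)^2}\delta
$$

with probability greater than $1-\delta$. As $N\to\infty$, the law of large numbers gives $m^n\le2(n+1)^2/\delta$ for every $n$. Hence $m\le1$.

It remains to construct the example of Section 2.2. It repeats a sequential probability ratio test (Wald [14]) on increasing scales. The effect of predictable scaling is known in a related form: it can make $\mathbb E[M_n^2/V_n]$ of order $\ln n$ (see Chen *et al.* [15]).

*Proof of Proposition 2.3* Let $\mathbb H=\{1,2,\dots\}$, and let $\mu_n$ be the point mass at $n$. We test the inequalities at time $n$ with $\rho=\mu_n$, so that $K_n(\rho)=2\ln n+O(1)$. The sequences for different $h$ will be independent, and $(\mathcal F_k)$ is the filtration they generate. We describe the sequence for $h=n$ when $n$ is large; the finitely many others are zero. Below, $c,c',C$ are positive absolute constants.

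*One trial.* Take independent fair signs $\varepsilon_k$, let $a_k=k^{-1/3}$, and put

$$
S_m=\sum_{k\le m}a_k\varepsilon_k,\qquad s_m=\sum_{k\le m}a_k^2,\qquad L_m=\frac{e^{S_m}}{\prod_{k\le m}\cosh a_k}.
$$

Then $L$ is a martingale with $L_0=1$ and $L_m\le2L_{m-1}$, and $m^{1/3}\le s_m\le3m^{1/3}$. Since $\ln\cosh a\ge a^2/2-a^4/12$ and $\sum_ka_k^4\le4$,

$$
S_m-s_m/2\ge\ln L_m-1/3. \tag{3.3}
$$

Let $A=n^2\ln n$, and end the trial at the first time $\tau$ when $L$ leaves $(1/2,A)$. We have

$$
\mathbb P(\tau>m)\le\sqrt2\,\mathbb E\sqrt{L_m}
=\sqrt2\prod_{k\le m}\frac{\cosh(a_k/2)}{\sqrt{\cosh a_k}}
\le\sqrt2\,e^{-cm^{1/3}}.
$$

Hence $\mathbb E\tau\le C$ and $\mathbb P(\tau>(\ln n)^4)=o(1/A)$. The stopped martingale is bounded by $2A$, so $\mathbb EL_\tau=1$. It follows that

$$
\frac1{4A}\le\mathbb P(L_\tau\ge A)\le\frac1A .
$$

Call the trial successful if $L_\tau\ge A$ and $\tau\le(\ln n)^4$. For large $n$, its success probability lies between $1/(8A)$ and $1/A$.

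*The sequence.* Form $(X_k(n))_k$ by running independent trials one after another, multiplying the increments $a_i\varepsilon_i$ of the $j$th trial by $n^j$. After the first success, set all increments to zero. Each $X_k(n)$ is a fair sign times a bounded predictable variable. Thus (S) and (M) both hold, with the same $V_n$.

Let $B_n$ be the event that a success occurs by time $n$, and let $J=\lfloor n/(4C)\rfloor$. For $j\le J$, the probability that the first $j-1$ trials all fail and take at most $n/2$ steps in total is at least $1-J/A-1/2\ge1/4$. If trial $j$ then succeeds, $B_n$ occurs. Summing over these disjoint possibilities gives

$$
\mathbb P(B_n)\ge\frac J{32A}\ge\frac{c'}{n\ln n}.
$$

The $B_n$ are independent, so by the Borel–Cantelli lemma infinitely many occur almost surely.

*The violation.* On $B_n$, let $j$ be the successful trial, and put $u=n^{-j}M_n(n)$ and $w=n^{-2j}V_n(n)$. The earlier trials contribute at most $n$ increments, each of size at most $n^{j-1}$. So $u\ge S_\tau-1$ and $w\le s_\tau+1=O((\ln n)^{4/3})$. With $\lambda=n^{-j}$, (3.3) gives

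$$
\lambda M_n(n)-\frac{\lambda^2}2V_n(n)=u-\frac w2\ge2\ln n+\ln\ln n-2 .
$$

With $y=n^j$, the left side of (2.2) is

$$
\frac{u^2}{2(w+1)}-\frac{\ln(w+1)}2
\ge u-\frac{w+1}2-\frac{\ln(w+1)}2
\ge2\ln n+\frac13\ln\ln n-O(1).
$$

Both quantities exceed $K_n(\mu_n)$ when $n$ is large. $\square$
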